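\documentclass{siamltex}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Res}{\operatorname*{Res}}

\title{Two-sided rational Krylov methods with adaptive\\
nested shifts can fail at every order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin's remainder formula for two-sided rational Krylov model order reduction
leads to a greedy algorithm that adds one pair of shifts per step. We show that
no method of this kind converges for all stable systems, even along a
subsequence. Take any deterministic rule that selects nested shifts in the
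closed right half plane and knows the transfer function only through the
interpolation data at its earlier shifts. We construct a complex system on a
Hilbert space, with a bounded, normal, strictly dissipative state operator, for
which the reduced model of \emph{every} order has a pole on the imaginary axis.
In a variant, all reduced models are stable and their $H_\infty$ errors exceed
any prescribed sequence. Yet the optimal error at order $l$ is at most $q^l$,
where $q\in(0,1)$ is prescribed, and one-sided projection with a fixed shift
converges geometrically. If each pair of shifts is closed under conjugation,
there is a real system without any stable reduced model. Maximizing the exact
error over the imaginary axis also fails at every order on a complex system.
The examples are lightly damped. They extend the disproof of the
Baker--Gammel--Wills conjecture from one expansion point to adaptively chosen
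points.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Two-sided rational Krylov methods can fail at every order}
{Two-sided rational Krylov methods can fail at every order}

\section{Introduction}
This paper concerns the limits of model order reduction (MOR) by two-sided
rational Krylov projection. Consider a stable single-input-single-output system
\[
\frac{dx(t)}{dt}=Ax(t)+bu(t),\qquad y(t)=c^Hx(t).
\]
Since the reduced order will tend to infinity, $A$ is a bounded operator on a
Hilbert space. Matrices are treated in Corollary~\ref{cor:matrix}. Let $V_l$
and $W_l$ be bases of the right and left rational Krylov subspaces with shifts
$s_1,\dots,s_l$ and $t_1,\dots,t_l$. The full and reduced transfer functions are
\[
h(s)=c^H(sI-A)^{-1}b,\qquad
\tilde h_l(s)=c^HV_l(sW_l^HV_l-W_l^HAV_l)^{-1}W_l^Hb.
\]

Starting from a residual identity of Grimme \cite{Grimme}, Lin
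\cite[Theorem 2.1]{Lin} proved that, in the absence of Lanczos breakdown,
\begin{equation}\label{eq:lin}
h(s)-\tilde h_l(s)=\frac{1}{G_l(s)}\,c^H(sI-A)^{-1}G_l(A)b,\qquad
G_l=\frac{\Lambda_l^2}{\varphi_l\psi_l}.
\end{equation}
The zeros of $\varphi_l$ and $\psi_l$ are the shifts, and those of $\Lambda_l$
are the Ritz values. Adapting the one-sided method of Druskin and Simoncini
\cite{DS}, Lin places the next shift where a cheap approximation of
\eqref{eq:lin} is largest. The shifts are nested, so order $l$ costs only $2l$
linear solves. The experiments in \cite{Lin} give errors comparable to those of
$H_2$ optimal reduction. They also suggest that a sharper approximation of the
remainder gives a better algorithm, and that two-sided projection of order $l$
is about as accurate as one-sided projection of order $2l$. This factor of two
is a recurring theme in rational approximation \cite{Trefethen}.

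No convergence theorem is claimed in \cite{Lin}. Our question is whether one can
be obtained by improving the selection of the shifts. Is there a rule that
delivers, for each stable system, at least one accurate reduced model?

For Hermitian $A$, $b=c$ and conjugate shifts, convergence is classical
\cite{GL}. For general systems the obstacle is spurious poles, and the closest
results belong to Pad\'e approximation. Baker, Gammel and Wills \cite{BGW}
conjectured that some subsequence of the diagonal Pad\'e approximants always
converges. Lubinsky \cite{Lub03} refuted this with a meromorphic function, and
Buslaev \cite{Buslaev} with a holomorphic one. Both examples are explicit
continued fractions at a single expansion point. For prescribed interpolation
points, Lubinsky \cite{Lub83} gave examples of divergence along subsequences;
see \cite{Lub18} for conditions that exclude spurious poles. In the Krylov
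literature, Greenbaum \cite{Greenbaum} showed that the left starting vector can
force an essentially arbitrary three-term recurrence for finitely many Lanczos
steps, and Embree \cite{Embree} gave adversarial constructions of unstable
reduced models. None of these counterexamples faces a method that reacts to the
poles it has produced. The greedy algorithm does react: $1/G_l$ is large near a
spurious pole, and interpolating there removes that pole.

We answer the question in the negative for every deterministic rule that learns
about $h$ only at its own shifts. For each such rule, one system defeats all
orders at once. Our tool is the continued fraction of multipoint Pad\'e
approximation \cite{IM,BDZ}, whose coefficients we reveal one step at a time, in
the manner of a resisting oracle \cite{NY}. Each step creates a pole on the
imaginary axis, away from the newest shifts. The next step pushes this pole a
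fixed distance into the left half plane and creates another one elsewhere. A
spurious pole that visits several locations in turn is already present in
Buslaev's example. Here the locations respond to the rule, so there is no
periodicity, and we need estimates that are uniform over all shift sequences.

Section~\ref{sec:two} contains the construction, first for complex and then for
real systems. Section~\ref{sec:one} compares it with one-sided projection and
passes to matrices. Section~\ref{sec:greedy} applies it to greedy algorithms,
including the one that knows the exact error. Section~\ref{sec:conclusion}
records what remains open.

\medskip
\noindent{\bf Notation}: We write $\iota=\sqrt{-1}$ and
$\CC_+=\{s:\re s\ge0\}$. The polynomials of degree at most $m$ form $\PP_m$, and
$\Sigma^-=\CC\setminus\Sigma$. A rational function is \emph{stable} if it has no
pole in $\CC_+\cup\{\infty\}$. The supremum norm on the imaginary axis is
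$\|\cdot\|_\infty$. The infimum of $\|h-r\|_\infty$ over stable strictly proper
rational functions $r$ of degree at most $l$ is $\opt_l(h)$.

Shifts lie in $\CC_+\cup\{\infty\}$ and may be repeated. Put
$\ell_\sigma(s)=(s-\sigma)/(1+|\sigma|)$, $\ell_\infty=1$, $\omega_0=1$ and
\[
\omega_j=\ell_{s_j}\ell_{t_j},\qquad
\varphi_l=\prod_{j=1}^l\ell_{s_j},\qquad
\psi_l=\prod_{j=1}^l\ell_{t_j},\qquad \Omega_l=\varphi_l\psi_l.
\]
The coefficients of $\omega_j$ have modulus at most $1$. Since
$1+|\sigma|\le7+|s-\sigma|$ for $|s|\le6$,
\begin{equation}\label{eq:omega}
|\omega_j(s)|\ge15^{-2}\quad\text{if}\quad
|s|\le6\ \text{ and }\ \dist(s,\{s_j,t_j\})\ge\tfrac12.
\end{equation}
The function $\tilde h_l$ does not depend on the bases, so we take
\[
V_l=\bigl[A^j\varphi_l(A)^{-1}b\bigr]_{j=0}^{l-1},\qquad
W_l=\bigl[(A^j\psi_l(A)^{-1})^Hc\bigr]_{j=0}^{l-1}.
\]

\section{The counterexample for the two-sided projection method}\label{sec:two}
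We first specify what a rule may know. As in \cite[Section 2.4]{Lin}, introduce
the functional
\[
\LL_l(f):=c^Hf(A)\Omega_l(A)^{-1}b.
\]
The \emph{moments} $\LL_l(\lambda^j)$, $0\le j\le 2l-1$, carry the same
information as the $2l$ interpolation data of $h$ at the shifts. They determine
$W_l^HV_l$, $W_l^HAV_l$, $W_l^Hb$ and $c^HV_l$.

\begin{definition}\label{def:rule}
A \emph{shift rule} returns, for $l=0,1,2,\dots$, a pair
$s_{l+1},t_{l+1}\in\CC_+\cup\{\infty\}$ as a deterministic function of
\begin{enumerate}
\item the earlier shifts and the moments $\LL_l(\lambda^j)$, $0\le j\le2l-1$;
\item the operator $A$ and the vector $b$;
\item the numbers $c^Hf(A)g(A)^Hc$, for all rational $f,g$ without poles on the
spectrum of $A$.
\end{enumerate}
The rule is \emph{real} if every set $\{s_l,t_l\}$ is closed under conjugation.
\end{definition}

\begin{theorem}\label{thm:main}
Let $0<q<1$. There exist $\eps>0$, a normal operator $A$ and a unit vector $b$,
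depending only on $q$, with
\[
\|A\|\le8,\qquad A+A^H\le-\eps I,
\]
and with the following property. Choose any shift rule and either of the
alternatives below. Then there is a (complex) unit vector $c$ such that, for
every $l\ge1$, the matrix $W_l^HV_l$ is nonsingular, $\opt_l(h)\le q^l$, and the
chosen alternative holds.
\begin{enumerate}
\item[\rm(a)] The function $\tilde h_l$ has exactly one pole in $\CC_+$. This
pole lies on the imaginary axis and is not among the first $l$ pairs of shifts.
In particular, $\|h-\tilde h_l\|_\infty=\infty$.
\item[\rm(b)] The function $\tilde h_l$ is stable and
$\|h-\tilde h_l\|_\infty\ge N_l$, where $N_1,N_2,\dots$ are positive numbers
prescribed in advance.
\end{enumerate}
In both cases $\tilde h_l$ has degree exactly $l$, so its poles are the Ritz
values.
\end{theorem}

The proof takes three {\it steps}: Lemma~\ref{lem:identify},
Proposition~\ref{prop:blocks} with Lemma~\ref{lem:limit}, and the induction of
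Section~\ref{sec:step3}. Theorem~\ref{thm:real} is the version for real systems.
Three comments come first.
\begin{enumerate}
\item No continuity or computability is required of the rule. Items 2 and 3 of
Definition~\ref{def:rule} give it the spectrum of $A$, the Gram matrices of both
bases and the norms of both residuals. It may not use further values of $h$, nor
$c^Hb$ unless $\infty$ has been a shift.
\item The failure is not caused by nonnormality, by a singular $W_l^HV_l$ or by
poor approximability. By (b), testing the reduced models for stability does not
detect it.
\item For $s_l=t_l=1$, the function $(s-1)\tilde h_l(s)$ is the $l$th diagonal
Pad\'e approximant of $(s-1)h(s)$ in the variable $z=(s-1)/(s+1)$. Thus (a)
gives a function analytic in a disc $|z|<R$, $R>1$, whose diagonal approximants
of all positive degrees have a pole on $|z|=1$. This special case is the
disproof of the Baker--Gammel--Wills conjecture, known from \cite{Buslaev}.
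\end{enumerate}

\subsection{{\it Step 1:} From rational interpolants to reduced systems}
\label{sec:step1}
Let $0<\eps<1/2$ and
\[
\Sigma=\{s:-1<\re s<-\eps/2,\ |\im s|<7\}.
\]
Its boundary $\Gamma$ is positively oriented and has length $|\Gamma|<30$. Let
$\mu$ be normalized arc length on $\Gamma$, and let $\mathbf n$ be the outer
unit normal, taken along the bisector at a corner. On $L^2(\mu)\oplus L^2(\mu)$
let $A$ be multiplication by $\lambda$, and let $b=(1,0)$. These have the
properties stated in Theorem~\ref{thm:main}.

Let $\mathcal B$ consist of the functions that are continuous on $\Sigma^-$,
analytic outside $\overline\Sigma$, zero at infinity and bounded by $1/6$. For
$h\in\mathcal B$ put
\begin{equation}\label{eq:c}
w=\frac{|\Gamma|}{2\pi}\,h\,\mathbf n,\qquad
c=\bigl(\overline w,\sqrt{1-|w|^2}\bigr).
\end{equation}
Since $|w|<1$ and $d\lambda=\iota\mathbf n|d\lambda|$, we have
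\begin{equation}\label{eq:real}
c^Hf(A)b=\int wf\,d\mu=\frac1{2\pi\iota}\oint_\Gamma hf\,d\lambda,\qquad
c^Hf(A)g(A)^Hc=\int f\overline g\,d\mu.
\end{equation}
So $\|c\|=1$, and by Cauchy's formula the transfer function is $h$. Items 2 and
3 of Definition~\ref{def:rule} are the same for all $h\in\mathcal B$. On this
family a rule is therefore a function of the earlier shifts and the moments.

The link between interpolation, orthogonality and projection is classical
(cf.\ \cite{Grimme,BDZ,Lin}). We prove the form that we need, because it
includes the nonsingularity of $W_l^HV_l$.

\begin{lemma}\label{lem:identify}
Let $h\in\mathcal B$, and let $l$ pairs of shifts be given. Suppose that $Q$ is
a polynomial of degree $l$, coprime to $\Omega_l$ and to the polynomial $P$.
Suppose that $R:=(Qh-P)/\Omega_l$ is analytic outside $\overline\Sigma$ and is
$O(s^{-l-1})$ at infinity. Then $W_l^HV_l$ is nonsingular, $\tilde h_l=P/Q$, and
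\begin{equation}\label{eq:moments}
\LL_l(f)=-\sum_\sigma\Res_{\sigma}\frac{fP}{\Omega_lQ},\qquad f\in\PP_{2l-1},
\end{equation}
where $\sigma$ runs over $\infty$ and the distinct zeros of $\Omega_l$.
\end{lemma}

\begin{proof}
We drop the index $l$; the functional $\LL$ acts on the variable $\lambda$. By
\eqref{eq:real}, $\LL(f)=-\sum_\sigma\Res_\sigma(fh/\Omega)$. The difference
$fh/\Omega-fP/(\Omega Q)=fR/Q$ is analytic at the zeros of $\Omega$ and is
$O(s^{-2})$. This proves \eqref{eq:moments}.

Since $P/\Omega$ is analytic on $\overline\Sigma$, we have
$\LL(Qf)=\frac1{2\pi\iota}\oint_\Gamma Rf\,d\lambda$ for all $f$ analytic there.
Hence, for $s\notin\overline\Sigma$,
\begin{equation}\label{eq:orth}
\LL(Qf)=0\quad(f\in\PP_{l-1}),\qquad
\LL\Bigl(\frac{Qf}{s-\lambda}\Bigr)=f(s)R(s)\quad(f\in\PP_l).
\end{equation}

The entries of $W^HV$ are $\LL(\lambda^{i+j})$. If this matrix is singular, some
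nonzero $f\in\PP_{l-1}$ satisfies $\LL(fg)=0$ for all $g\in\PP_{l-1}$. Put
$R_*(s)=\LL(f/(s-\lambda))$. Taking $g=(Q(s)-Q(\lambda))/(s-\lambda)$ and using
\eqref{eq:orth} gives $QR_*=fR$. Moreover,
\[
P_*(s):=f(s)h(s)-\Omega(s)R_*(s)
=\LL\Bigl(\frac{f(s)\Omega(\lambda)-\Omega(s)f(\lambda)}{s-\lambda}\Bigr)
\]
is a polynomial, and $QP_*=f(Qh-\Omega R)=fP$. So $Q$ divides $f$, which is
impossible.

Finally, for large $|s|$ put
\[
x=\chi(A)\varphi(A)^{-1}b,\qquad
\chi(\lambda)=\frac{\varphi(\lambda)Q(s)-\varphi(s)Q(\lambda)}{(s-\lambda)Q(s)}
\in\PP_{l-1}.
\]
The residual $r=b-(sI-A)x$ equals $(\varphi(s)/Q(s))Q(A)\varphi(A)^{-1}b$, and
$W^Hr=0$ by \eqref{eq:orth}. Thus $\tilde h(s)=c^Hx$, and
\[
h(s)-\tilde h(s)=c^H(sI-A)^{-1}r
=\frac{\varphi(s)}{Q(s)}\LL\Bigl(\frac{Q\psi}{s-\lambda}\Bigr)
=\frac{\Omega(s)R(s)}{Q(s)}=h(s)-\frac{P(s)}{Q(s)}.
\]
\end{proof}

Our polynomials $P_k$ and $Q_k$ will be the solutions of
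\begin{equation}\label{eq:rec}
X_k=p_kX_{k-1}+\beta_k\omega_{k-1}X_{k-2},\qquad p_k\in\PP_1,\quad\beta_k\ne0,
\end{equation}
with $(Q_0,Q_{-1})=(1,0)$ and $(P_0,P_{-1})=(0,\gamma)$, where $\gamma>0$. For
$k\ge1$, induction gives $Q_k\in\PP_k$, $P_k\in\PP_{k-1}$ and
\begin{equation}\label{eq:det}
P_kQ_{k-1}-P_{k-1}Q_k=(-1)^{k-1}\gamma\,\beta_1\cdots\beta_k\,\Omega_{k-1}.
\end{equation}
Consequently, if $Q_k$ is coprime to $\Omega_k$, it is also coprime to $P_k$ and
to $Q_{k-1}$.

\subsection{{\it Step 2:} Moving the poles off the imaginary axis}
\label{sec:step2}
The mechanism can be seen at $k=2$. If $p_1=s-\zeta_1$, $p_2=s-\zeta_2$ and
$\beta_2$ is small, then $Q_2$ has a zero near
$\zeta_1-\beta_2\omega_1(\zeta_1)/(\zeta_1-\zeta_2)$. So $\beta_2$ can push the
first pole to the left, provided $\omega_1(\zeta_1)$ is not small. We must show
that this persists when the same few locations are used infinitely often.

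\subsubsection{Products of $2\times2$ matrices}
The next lemma says that small diagonal entries do not interact if they are at
least three steps apart.

\begin{lemma}\label{lem:product}
Let $M\ge2$ and $0<\eps\le1/(80M^{12})$. For $1\le n\le N$ let $K_n,B_n,E_n,F_n$
be complex numbers of modulus at most $M$, and define
\[
\begin{pmatrix}x_n\\y_n\end{pmatrix}
=\begin{pmatrix}K_n&\eps B_n\\E_n&\eps F_n\end{pmatrix}
\begin{pmatrix}x_{n-1}\\y_{n-1}\end{pmatrix},\qquad
\begin{pmatrix}x_0\\y_0\end{pmatrix}=\begin{pmatrix}1\\0\end{pmatrix}.
\]
Let $J\subseteq\{1,\dots,N-1\}$ be a set whose elements differ by at least $3$.
For $n\ge1$ outside $J$ assume $|K_n|\ge1/M$ and put $u_n=E_n/K_n$; put $u_0=0$.
For $n\in J$ assume
\begin{equation}\label{eq:Delta}
|\Delta_n|\ge\frac\eps M,\qquad
\Delta_n:=K_n+\eps B_nu_{n-1}+\eps\frac{E_nB_{n+1}}{K_{n+1}}.
\end{equation}
Then, for $n\notin J$ and with $v_n=y_n/x_n$,
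\[
|x_n|\ge(2M)^{-n}\eps^{(n+1)/3},\qquad |v_n|\le9M^6.
\]
If also $n-1\notin J$, then $|v_n-u_n|\le36M^{10}\eps$.
\end{lemma}

\begin{proof}
We use induction, starting from $v_0=u_0=0$. Note that $|u_n|\le M^2$ and
$|F_n-u_nB_n|\le2M^3$.

Let $n-1,n\notin J$. Then $x_n/x_{n-1}=K_n+\eps B_nv_{n-1}$ has modulus at least
$1/M-9M^7\eps\ge1/(2M)$, and
\[
|v_n-u_n|=\left|\frac{\eps v_{n-1}(F_n-u_nB_n)}{K_n+\eps B_nv_{n-1}}\right|
\le36M^{10}\eps\le1.
\]
In particular, $|v_n|\le2M^2$.

Now let $n\in J$. We pass from $n-1$ directly to $n+1$. As $n-2,n-1\notin J$,
the last two bounds hold for $v_{n-1}$. Put $\kappa=K_n+\eps B_nv_{n-1}$ and
$\eta=E_n+\eps F_nv_{n-1}$, so that $|\eta|\le2M$. Then
\[
x_{n+1}=K_{n+1}\Delta'x_{n-1},\qquad
\Delta':=\kappa+\eps\eta B_{n+1}/K_{n+1},
\]
and $|\Delta'-\Delta_n|\le(36M^{11}+2M^5)\eps^2\le\eps/(2M)$. Therefore
$|x_{n+1}/x_{n-1}|\ge\eps/(2M^2)$, and
\[
|v_{n+1}|=\left|u_{n+1}
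+\frac{\eps\eta(F_{n+1}-u_{n+1}B_{n+1})}{K_{n+1}\Delta'}\right|
\le M^2+8M^6\le9M^6.
\]
The bound on $x_n$ follows because at most $(n+1)/3$ elements of $J$ are smaller
than $n$.
\end{proof}

\subsubsection{The denominators}
We group the steps of \eqref{eq:rec} into blocks of length $d$. For complex
systems $d=1$. For real systems $d=2$, and then all polynomials are required to
be real. In either case, a polynomial in $\PP_{d-1}$ is uniquely determined by
an arbitrary value at one point $z$ with $\im z\ge1/2$ and $|z|\le7$. Its
coefficients are bounded by an absolute multiple of the modulus of that value.

The $n$th block maps $(X_{d(n-1)},X_{d(n-1)-1})^T$ to $(X_{dn},X_{dn-1})^T$. We
first choose a \emph{model block}
\[
T_n^0=\begin{pmatrix}K_n^0&\eps B_n^0\\E_n&\eps F_n\end{pmatrix},\qquad
B_n^0\in\PP_{d+1},\quad E_n\in\PP_{d-1},\quad F_n\in\PP_d,
\]
subject to three conditions. Here $C_0\ge1$ is an absolute constant, large
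enough for the blocks of Sections~\ref{sec:step3} and~\ref{sec:realsys}.
\begin{enumerate}
\item[(M1)] There is a \emph{center} $\zeta_n\in\{\iota,2\iota,\dots,6\iota\}$,
different from $\zeta_{n-1}$ and $\zeta_{n-2}$, with $K_n^0=(s-\zeta_n)k_n$,
where $k_n=1$ if $d=1$ and $k_n=s+\zeta_n$ if $d=2$.
\item[(M2)] The coefficients of $B_n^0,E_n,F_n$ have modulus at most $C_0$, and
$|E_n(\zeta_n)|\ge1$.
\item[(M3)] Consecutive blocks satisfy $\re\theta_n\ge1$, where
$\displaystyle\theta_n:=\frac{E_nB_{n+1}^0}{k_nK_{n+1}^0}(\zeta_n)$.
\end{enumerate}
We then add a correction $\delta_n\in\PP_{d-1}$ to $p_{dn}$. The actual block
$T_n$ has the entries $K_n=K_n^0+\delta_nE_n$ and $B_n=B_n^0+\delta_nF_n$ in
place of $K_n^0$ and $B_n^0$.

Let $U_n$ be the union of the open discs of radius $1/2$ about the zeros of
$K_n^0$. Define $\pi_n\in\PP_{d-1}$ by
$\pi_n(\zeta_n)=k_n(\zeta_n)/E_n(\zeta_n)$, put $\pi_0=0$, and set
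\[
\hat Q_n=Q_{dn}+\eps\pi_nQ_{dn-1},\qquad
\hat P_n=P_{dn}+\eps\pi_nP_{dn-1},\qquad \hat h_n=\hat P_n/\hat Q_n.
\]
The term $\eps\pi_n$ imitates the push that the next block will supply.

\begin{proposition}\label{prop:blocks}
There are $\eps_0>0$ and $C_1\ge1$, depending only on $C_0$, with the following
property. Let $\eps\le\eps_0$, let $T_1^0,\dots,T_n^0$ satisfy {\rm(M1)--(M3)},
and let $|z_j-\zeta_j|<\eps^2$. Then the conditions $Q_{dj}(z_j)=0$ successively
determine $\delta_1,\dots,\delta_n$, and $\delta_n$ depends continuously on
$z_n$. Moreover:
\begin{enumerate}
\item[\rm(i)] $\deg Q_{dn}=dn$. The only zeros of $Q_{dn}$ in $\Sigma^-$ are
$z_n$ and, if $d=2$, its conjugate. They are simple.
\item[\rm(ii)] $|Q_{dn-1}(s)/Q_{dn}(s)|\le C_1/(1+|s|)$ for
$s\in\Sigma^-\setminus U_n$.
\item[\rm(iii)] $|\hat Q_n(s)|\ge C_1^{-n-1}\eps^{(n+2)/3}(1+|s|)^{dn}$ for all
$s\in\Sigma^-$.
\end{enumerate}
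\end{proposition}

\begin{proof}
{\it Scaling.} Fix $s$ and put $\rho=1+|s|$. We apply Lemma~\ref{lem:product} to
the numbers
\begin{equation}\label{eq:scaled}
K_j(s)/\rho^d,\qquad B_j(s)/\rho^{d+1},\qquad E_j(s)/\rho^{d-1},\qquad
F_j(s)/\rho^d,
\end{equation}
with $J=\{j:s\in U_j\}$. By (M1) the elements of $J$ differ by at least $3$.
From now on we use the unscaled quantities $u_j=E_j/K_j$,
$v_j=Q_{dj-1}/Q_{dj}$ and $\Delta_j$, the last being formed as in
\eqref{eq:Delta}. The quantities in the lemma are $x_j=Q_{dj}/\rho^{dj}$,
$\rho u_j$, $\rho v_j$ and $\Delta_j/\rho^d$.

Outside $U_j$ we have $|K_j^0|\ge(\rho/15)^d$. Hence we can fix $M\ge256$,
depending only on $C_0$, so that $|\pi_j|\le M\rho$ and the following holds. If
the coefficients of $\delta_j$ have modulus at most $1/M$, then the numbers
\eqref{eq:scaled} are bounded by $M$, and $|K_j|\ge\rho^d/M$ outside $U_j$. All
$O$-constants below depend only on $C_0$ and $M$, and $\eps_0$ is small in terms
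of them.

{\it Induction.} We prove the following statement.
\begin{quote}
$(H_n)$: The coefficients of $\delta_1,\dots,\delta_n$ have modulus at most
$1/M$, and $|\Delta_j|\ge\eps/4$ on $\Sigma^-\cap U_j$ for $j<n$.
\end{quote}
It contains no $O$-constants, so these do not grow with $n$. Since $\rho<8$ on
$U_j$, it makes the lemma applicable to $T_1,\dots,T_n$ at each point of
$\Sigma^-\setminus U_n$.

Assume $(H_{n-1})$, and let $D$ be the disc $|s-\zeta_n|<1/2$. It is disjoint
from $U_{n-1}$ and $U_{n-2}$. On $\Sigma^-\cap D$ the lemma therefore gives
$Q_{d(n-1)}\ne0$ and $v_{n-1}=u_{n-1}+O(\eps)=O(1)$. There we have
\begin{equation}\label{eq:ratio}
\frac{Q_{dn}}{Q_{d(n-1)}}=K_n+\eps B_nv_{n-1}
=K_n^0+\eps B_n^0v_{n-1}+\delta_n(E_n+\eps F_nv_{n-1}).
\end{equation}
At $z_n\in\Sigma^-\cap D$ the factor of $\delta_n$ has modulus at least $1/2$,
and $K_n^0(z_n)=O(\eps^2)$. So $Q_{dn}(z_n)=0$ determines $\delta_n$,
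continuously in $z_n$, and its coefficients are $O(\eps)$.

The function $g=\eps^{-1}\delta_nE_n+B_nu_{n-1}$ and its derivative are $O(1)$
on $D$, because $|K_{n-1}|\ge1/M$ there (for $n=1$, recall $u_0=0$). We have
$K_n+\eps B_nu_{n-1}=K_n^0+\eps g$, and this differs from \eqref{eq:ratio} by
$O(\eps^2)$ on $\Sigma^-\cap D$. Evaluation at $z_n$ gives $g(z_n)=O(\eps)$,
whence $g(s)=O(|s-\zeta_n|+\eps)$. As $|k_n|\ge1$ on $D$,
\begin{equation}\label{eq:local}
K_n+\eps B_nu_{n-1}
=k_n\bigl[s-\zeta_n+O(\eps|s-\zeta_n|+\eps^2)\bigr],\qquad s\in D.
\end{equation}

Suppose now that $T_n$ is followed by a block $T_{n+1}$ whose correction is
$O(\eps)$. On $D$ we have
$E_nB_{n+1}/(k_nK_{n+1})=\theta_n+O(|s-\zeta_n|+\eps)$ and $\theta_n=O(1)$.
Therefore
\[
\Delta_n=k_n\bigl[\alpha+O(\eps|s-\zeta_n|+\eps^2)\bigr],\qquad
\alpha:=s-\zeta_n+\eps\theta_n.
\]
On $\Sigma^-\cap D$ we have $\re s\ge-\eps/2$, so (M3) gives
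$|\alpha|\ge\re\alpha\ge\eps/2$. It follows that $|s-\zeta_n|+\eps=O(|\alpha|)$
and
\begin{equation}\label{eq:gap}
|\Delta_n|\ge|\alpha|(1-O(\eps))\ge\eps/4\qquad\text{on }\Sigma^-\cap D.
\end{equation}
For $d=2$ the other disc of $U_n$ is covered by conjugation. The derivation of
\eqref{eq:gap} used only \eqref{eq:local} and the size of the next correction.
If $n\ge2$, both are available with $n-1$ in place of $n$. This bounds
$\Delta_{n-1}$ and proves $(H_n)$.

{\it Conclusions.} Outside $U_n$ the lemma gives (ii) and
$|Q_{dn}|\ge(2M)^{-n}\eps^{(n+1)/3}\rho^{dn}$, which also forces
$\deg Q_{dn}=dn$. On $\Sigma^-\cap D$ the quotient \eqref{eq:ratio} has the form
of the right side of \eqref{eq:local}. The error term is smaller than
$|s-\zeta_n|$ when $|s-\zeta_n|\ge\eps/4$, so there is no zero in that part. The
disc $|s-\zeta_n|\le\eps/4$ lies in $\Sigma^-$ and contains exactly one zero by
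Rouch\'e's theorem. This proves (i).

For (iii), append a last matrix with $K_{n+1}=1$, $B_{n+1}=\pi_n$ and
$E_{n+1}=F_{n+1}=0$, scaled as in \eqref{eq:scaled} with $0$ in place of $d$.
Its index is never put in $J$. The derivation of \eqref{eq:gap} applies with
$\theta_n=1$. The lemma now applies on all of $\Sigma^-$, with
$x_{n+1}=\hat Q_n/\rho^{dn}$.
\end{proof}

\subsubsection{The limit function}
Put $r_n=(1,\eps\pi_n)$ and $\Pi_n=T_n\cdots T_1\operatorname{diag}(1,\gamma)$.
Then $(\hat Q_n,\hat P_n)=r_n\Pi_n$, and
\[
\hat h_{n+1}-\hat h_n=\frac{\det\Pi_n}{\hat Q_n\hat Q_{n+1}}
\det\begin{pmatrix}r_n\\r_{n+1}T_{n+1}\end{pmatrix}.
\]
On $\Gamma$ each $\det T_j$ is $O(\eps)$ and the last determinant is $O(1)$. By
(iii) there is an absolute constant $C_2$ such that
\begin{equation}\label{eq:cauchy}
|\hat h_{n+1}-\hat h_n|\le\gamma C_2\eps^{-5/3}(C_2\eps^{1/3})^n
\qquad\text{on }\Gamma,\quad n\ge0.
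\end{equation}
We now fix $\eps<1/2$ and $\gamma$, in terms of $q$ alone, so that
\begin{equation}\label{eq:choice}
\eps\le\eps_0,\qquad C_0C_1\eps\le\frac1{20},\qquad
C_2\eps^{1/3}\le\frac{q^2}2,\qquad \gamma=\frac{q^2\eps^{5/3}}{12C_2}.
\end{equation}

\begin{lemma}\label{lem:limit}
Suppose that \eqref{eq:rec} consists of infinitely many blocks as in
Proposition~{\rm\ref{prop:blocks}}. Then $\hat h_n$ converges to some
$h\in\mathcal B$ with $\opt_l(h)\le q^l$. For each $l\ge1$, the function
$(Q_lh-P_l)/\Omega_l$ is analytic outside $\overline\Sigma$ and is
$O(s^{-l-1})$.
\end{lemma}

\begin{proof}
By (iii), $\hat Q_n$ has degree $dn$ and no zero in $\Sigma^-$. So $\hat h_n$ is
stable and vanishes at infinity. By \eqref{eq:cauchy}, \eqref{eq:choice} and the
maximum principle, $|\hat h_{n+1}-\hat h_n|\le2^{-n}q^{2n+2}/12$ on $\Sigma^-$.
As $\hat h_0=0$, the limit $h$ belongs to $\mathcal B$, and
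$|h-\hat h_n|\le q^{2n+2}/6$. Taking $n=\lfloor l/d\rfloor$ bounds $\opt_l(h)$.

Fix $l$. The polynomials $Y_k=P_kQ_l-P_lQ_k$ satisfy \eqref{eq:rec}. Here
$Y_l=0$, and $Y_{l+1}$ is a constant multiple of $\Omega_l$ by \eqref{eq:det}.
Hence $Y_k\in\Omega_l\PP_{k-l-1}$ for $k>l$. For $dn>l$ it follows that
\[
\frac{Q_l\hat h_n-P_l}{\Omega_l}
=\frac{Y_{dn}+\eps\pi_nY_{dn-1}}{\Omega_l\hat Q_n}
\in\frac{\PP_{dn-l-1}}{\hat Q_n}.
\]
These functions are analytic on $\Sigma^-\cup\{\infty\}$ and vanish to order at
least $l+1$ at infinity. They converge uniformly on $\Gamma$, hence on
$\Sigma^-\cup\{\infty\}$, and the claim follows.
\end{proof}

\subsection{{\it Step 3:} Answering the shift rule}\label{sec:step3}
We can now prove Theorem~\ref{thm:main}.

\begin{proof}
Take $d=1$. Suppose that $n-1$ pairs of shifts and $n-1$ steps of
\eqref{eq:rec} have been fixed. Give the rule the moments that
\eqref{eq:moments} assigns to $P_{n-1}/Q_{n-1}$; there are none if $n=1$. It
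returns $s_n,t_n$.

Choose a center $\zeta_n\ne\zeta_{n-1},\zeta_{n-2}$ at distance at least $1/2$
from $s_n$ and $t_n$. At most four of the six centers are excluded. Put
$\tau_1=1$ and
\[
\tau_n=\frac{\zeta_{n-1}-\zeta_n}{\omega_{n-1}(\zeta_{n-1})}\quad(n\ge2),\qquad
\beta_n=\eps\tau_n,\qquad p_n=s-\zeta_n+\delta_n.
\]
The model block has $K_n^0=s-\zeta_n$, $B_n^0=\tau_n\omega_{n-1}$, $E_n=1$ and
$F_n=0$. By \eqref{eq:omega}, $0<|\tau_n|\le5\cdot15^2$, and $\theta_{n-1}=1$.
So (M1)--(M3) hold.

Let $z^*$ be an imaginary point with $|z^*-\zeta_n|<\eps^2$ that is not among
the first $n$ pairs of shifts. For (a) take $z_n=z^*$. By
Proposition~\ref{prop:blocks}(i), $Q_n$ is then coprime to $\Omega_n$, hence to
$P_n$, and $z^*$ is the only pole of $P_n/Q_n$ in $\CC_+$.

For (b), note that $P_n$ and $Q_n$ depend continuously on $z_n$, and that
$Q_n(z^*)=0\ne P_n(z^*)$ when $z_n=z^*$. So we can take $z_n$ slightly to the
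left of $z^*$ with $|P_n(z^*)/Q_n(z^*)|\ge N_n+1$. By (i), $Q_n$ has no zero in
$\CC_+$, and it is again coprime to $\Omega_n$ and $P_n$.

This continues indefinitely. Let $h$ be given by Lemma~\ref{lem:limit} and $c$
by \eqref{eq:c}. Lemma~\ref{lem:identify} applies for every $l$. It shows that
the moments given to the rule are the true moments of $(A,b,c)$. By induction,
the rule applied to this system selects exactly the shifts used above. The same
lemma shows that $W_l^HV_l$ is nonsingular and $\tilde h_l=P_l/Q_l$. Since
$\|h\|_\infty\le1/6$, both alternatives follow.
\end{proof}

\subsection{The counterexample for real systems}\label{sec:realsys}
A system is \emph{real} if $A,b,c$ have real entries in some orthonormal basis.
Its nonreal poles come in pairs, and a pair takes two steps to create. The new
difficulty is that the size and sign of the push must be fixed before the rule
reveals the shifts that the next center has to avoid.

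\begin{theorem}\label{thm:real}
Let $q,A,b$ be as in Theorem~{\rm\ref{thm:main}}. For every real shift rule
there is a unit vector $c$ such that the system is real and, for every $l\ge1$,
the matrix $W_l^HV_l$ is nonsingular, $\opt_l(h)\le q^l$, and $\tilde h_l$ is
not stable. More precisely, $\tilde h_l$ has a positive pole if $l$ is odd, and
a pair of imaginary poles if $l$ is even.
\end{theorem}

\begin{proof}
Take $d=2$; all $\omega_j$ are real. Suppose that $n$ blocks have been fixed,
with $\zeta_n$ at distance at least $1/2$ from $s_{2n}$ and $t_{2n}$. Put
$k=2n$, and obtain $s_{k+1},t_{k+1}$ from the rule as in
Section~\ref{sec:step3}. The next model block consists of the steps
\[
X_{k+1}=(s-\xi)X_k+\eps\tau\omega_kX_{k-1},\qquad
X_{k+2}=pX_{k+1}+\beta\omega_{k+1}X_k,
\]
where $\xi,\tau$ are real, the center is $\iota\nu$, and
\[
\beta=\frac{\xi^2+\nu^2}{\omega_{k+1}(\xi)},\qquad
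p(s)=\frac{s^2+\nu^2-\beta\omega_{k+1}(s)}{s-\xi}\in\PP_1.
\]
Thus $K_{n+1}^0=s^2+\nu^2$, $E_{n+1}=s-\xi$, $F_{n+1}=\tau\omega_k$ and
$B_{n+1}^0=\tau p\,\omega_k$. The first step does not involve $\nu$.

{\it Choice of $\xi$ and $\tau$.} At least two of the numbers $1,2,3,4$ are at
distance at least $1/2$ from $s_{k+1}$ and $t_{k+1}$. If $n=0$, let $\xi$ be one
of them, let $\tau=1$, and call $\nu=1,2$ the candidates. If $n\ge1$, write
$\zeta=\zeta_n$ and $a=E_n(\zeta)\omega_k(\zeta)/(2\zeta)$. Then $|a|\ge1/2700$
by \eqref{eq:omega}, and
\[
\re\theta_n=\frac{\tau f(\nu^2)}{\nu^2+\zeta^2},\qquad
f(x):=\re\left[\frac a{\zeta-\xi}\left(\zeta^2+x
-(\xi^2+x)\frac{\omega_{k+1}(\zeta)}{\omega_{k+1}(\xi)}\right)\right].
\]
The function $f$ is affine in the real variable $x$, and
$f(-\xi^2)=\xi\re a-|\zeta|\im a$. Of two available values of $\xi$, take the
one for which $m:=|f(-\xi^2)|$ is larger. Comparing the two values gives
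$|\re a|\le2m$ and then $|\im a|\le9m$. Hence $m\ge|a|/11$.

At most one $\nu\in\{1,\dots,6\}$ has $|f(\nu^2)|<m/36$. Indeed, two such values
would bound the slope of $f$ by $m/54$ and give $|f(-\xi^2)|<m/36+52m/54<m$.
Discard this value and those belonging to $\zeta_n$ and $\zeta_{n-1}$. At least
three remain, and for two of them $f(\nu^2)/(\nu^2+\zeta^2)$ has the same sign.
These are the candidates. Since $|\nu^2+\zeta^2|\le35$, one of the choices
$\tau=\pm2520/m$ gives $\re\theta_n\ge2$ for both.

{\it The odd step.} Keep $\tau$ fixed, and let $\sigma$ be a zero of
$\Omega_{k+1}$. If $Q_k(\sigma)\ne0$, at most one $\xi$ gives
$Q_{k+1}(\sigma)=0$. If $Q_k(\sigma)=0$, none does, because $Q_k$ is coprime to
$\omega_kQ_{k-1}$. So an arbitrarily small change of $\xi$ makes $Q_{k+1}$
coprime to $\Omega_{k+1}$. We make it so small that $1/2<\xi<9/2$,
$|\omega_{k+1}(\xi)|\ge1/450$, and $\re\theta_n\ge1$ for both candidates. Then
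$\xi,\tau,\beta$ and the coefficients of $p$ are bounded by absolute constants,
so (M1)--(M3) hold for either candidate.

By Proposition~\ref{prop:blocks}(ii) and \eqref{eq:choice},
\[
\left|\frac{Q_{k+1}(s)}{Q_k(s)}-(s-\xi)\right|\le\frac{1+s}{20},\qquad s\ge0.
\]
Hence $Q_{k+1}$ has degree $k+1$ and changes sign on $(0,5)$.

{\it The even step.} Give the rule the moments of $P_{k+1}/Q_{k+1}$. It returns
$s_{k+2},t_{k+2}$, of which at most one lies in the open upper half plane. So
one candidate center is at distance at least $1/2$ from both; call it
$\zeta_{n+1}$. Choose an imaginary $z_{n+1}$ with
$|z_{n+1}-\zeta_{n+1}|<\eps^2$ that is not a shift so far. Its conjugate is not
a shift either, so $Q_{k+2}$ is coprime to $\Omega_{k+2}$ by
Proposition~\ref{prop:blocks}(i).

The proof now ends as in Section~\ref{sec:step3}. The limit satisfies
$h(\bar s)=\overline{h(s)}$. Therefore the conjugation
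$x(\lambda)\mapsto\overline{x(\bar\lambda)}$ of $L^2(\mu)\oplus L^2(\mu)$ fixes
$b$ and $c$ and commutes with $A$. In an orthonormal basis of fixed vectors, the
system has real entries.
\end{proof}

\section{Comparison with the one-sided projection method}\label{sec:one}
The remainders of two-sided projection of order $l$ and one-sided projection of
order $2l$ have the same form \cite[Section 3]{Lin}. On our systems their sizes
are entirely different, as a standard residual argument shows.

\begin{proposition}\label{prop:one}
Let $A$ be normal with spectrum in $\overline\Sigma$, and let $b,c$ be unit
vectors. Let $V$ be an orthonormal basis of the span of $(A-I)^{-j}b$,
$1\le j\le m$. Then $\breve h_m(s)=c^HV(sI-V^HAV)^{-1}V^Hb$ is stable and
\[
\|h-\breve h_m\|_\infty\le\frac{4\varrho^m}{\eps},\qquad
\varrho:=\max_{\lambda\in\overline\Sigma}
\left|\frac{\lambda+1}{\lambda-1}\right|<1.
\]
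\end{proposition}

\begin{proof}
The Hermitian parts of $A$ and $V^HAV$ are at most $-(\eps/2)I$. This gives
stability, and both resolvents have norm at most $2/\eps$ on the imaginary axis.
For imaginary $s$ put $\phi(\lambda)=(\lambda+1)/(\lambda-1)$ and
\[
r=\phi(s)^{-m}\phi(A)^mb,\qquad y(s)=(sI-A)^{-1}(b-r).
\]
Then $\|r\|\le\varrho^m$. Since $(1-\phi(s)^{-m}\phi(\lambda)^m)/(s-\lambda)$
belongs to $\PP_{m-1}/(\lambda-1)^m$, the vector $y(s)$ is in the range of $V$.
Thus
\begin{equation}\label{eq:y}
h(s)-c^Hy(s)=c^H(sI-A)^{-1}r,\qquad
\breve h_m(s)-c^Hy(s)=c^HV(sI-V^HAV)^{-1}V^Hr.
\end{equation}
Each expression is bounded by $2\varrho^m/\eps$.
\end{proof}

The same argument transfers any finite part of our examples to matrices.

\begin{corollary}\label{cor:matrix}
Suppose that the rule uses only the earlier shifts, the moments, and the Gram
matrices $V_l^HV_l$ and $W_l^HW_l$. Let $h$ be given by
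Theorem~{\rm\ref{thm:main}} or~{\rm\ref{thm:real}}, and let $N\ge1$ and
$\delta>0$. Then there is a finite-dimensional system on which the rule produces
the same $\tilde h_1,\dots,\tilde h_N$, and whose transfer function $h_*$
satisfies $\|h-h_*\|_\infty\le\delta$. Its state matrix is normal with spectrum
in $\Gamma$, and its input and output vectors have norm one. In the case of
Theorem~{\rm\ref{thm:real}} it is real.
\end{corollary}

\begin{proof}
Choose $m$ with $4\varrho^m/\eps\le\delta$. The data used in the first $N$
steps, and the numbers $c^H(A-I)^{-j}b$ for $j\le m$, are the $\mu$-integrals of
finitely many bounded functions; see \eqref{eq:real}. For a probability measure
and finitely many integrable functions, there is a finitely supported
probability measure with the same integrals (the Richter--Tchakaloff theorem,
see \cite{BT}). Use it in place of $\mu$ in Section~\ref{sec:step1}, keeping the
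function $w$. The rule sees the same data, and $c^Hy(s)$ is unchanged. So
\eqref{eq:y} gives $\|h-h_*\|_\infty\le\delta$. In the real case, add the
reflections of the functions in the real axis to the list, and average the new
measure with its reflection.
\end{proof}

\section{Greedy algorithms for MOR}\label{sec:greedy}
Given an initial pair and a search set $\mathcal Z$ on the imaginary axis,
Algorithm~2 of \cite{Lin} selects
\begin{equation}\label{eq:greedy}
s_{l+1}=\arg\max_{s\in\mathcal Z}\Phi_l(s),\qquad t_{l+1}=\overline{s_{l+1}}.
\end{equation}
Its two options for the indicator are
\[
\Phi_l(s)=\frac1{|G_l(s)|}\qquad\text{and}\qquad
\Phi_l(s)=\frac{\|V_l(sW_l^HV_l-W_l^HAV_l)^{-1}W_l^Hb\|}{|G_l(s)|}.
\]
We fix a way to break ties, and a default shift in case no maximizer exists.
Both options are then real shift rules. For given input parameters they need
only the earlier shifts, the moments and $V_l^HV_l$. Hence
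Theorems~\ref{thm:main} and~\ref{thm:real} and Corollary~\ref{cor:matrix} apply
to them, for every $\mathcal Z$. Theorem~\ref{thm:main} also applies if
$t_{l+1}$ is chosen in any other way from the same data, a possibility
considered in \cite[Section 5.2]{Lin}.

Both indicators are approximations of $|h-\tilde h_l|$, and one might hope that
a sufficiently good approximation would succeed. The exact error is not covered
by Definition~\ref{def:rule}. It fails nevertheless.

\begin{corollary}\label{cor:exact}
Let $q,A,b$ be as in Theorem~{\rm\ref{thm:main}}, fix $s_1,t_1$, and let
$\mathcal Z=\iota\mathbb R$. There is one complex unit vector $c$, with
$\opt_l(h)\le q^l$, such that \eqref{eq:greedy} gives
\[
\|h-\tilde h_l\|_\infty=\infty\qquad\text{for all }l\ge1
\]
with either option and with the exact error $\Phi_l=|h-\tilde h_l|$. The same
holds for every indicator, however it is computed, that is infinite exactly at
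the imaginary poles of $\tilde h_l$.
\end{corollary}

\begin{proof}
Consider the following shift rule. It starts with $s_1,t_1$. If $\tilde h_l$
exists and has exactly one imaginary pole, this pole is $s_{l+1}$; otherwise
$s_{l+1}=1$. In both cases $t_{l+1}=\overline{s_{l+1}}$. Take $c$ from
Theorem~\ref{thm:main}(a), and let $z_l$ be the imaginary pole of $\tilde h_l$.
By induction, any indicator that is infinite at $z_l$ and finite elsewhere on
the axis selects the same shifts as this rule.

The exact error is such an indicator. So is $1/|G_l|$, because $z_l$ is the only
imaginary Ritz value and $\Omega_l(z_l)\ne0$. The additional factor in the
second option is finite away from the Ritz values. It is at least
$|\tilde h_l(s)|$, since $\|c\|=1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have established three limits on two-sided rational Krylov MOR.
\begin{enumerate}
\item No shift rule in the sense of Definition~\ref{def:rule} guarantees even
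one accurate reduced model on complex normal dissipative systems. No real rule
guarantees one stable reduced model on real ones. This holds for any prescribed
geometric decay of the optimal error.
\item Replacing the approximate remainder by the exact one does not give the
greedy algorithm on the imaginary axis a convergence theorem.
\item The similarity between two-sided order $l$ and one-sided order $2l$ does
not extend to a general error bound. In our examples one method fails at every
order while the other, with a fixed shift, converges geometrically.
\end{enumerate}

Several cases are not settled. Our systems are lightly damped, since $\eps$ must
be small, and the construction does not give a Hermitian $A$. For real systems
of odd reduced order we obtain instability, but not a large error on the
imaginary axis. The theorems concern the supremum over the whole axis, and a
fixed test grid can miss the peaks. Finally, randomized rules are not covered,
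nor are methods that discard shifts or, apart from Corollary~\ref{cor:exact},
methods that sample $h$ at additional points. A two-sided method with a general
convergence guarantee must leave Definition~\ref{def:rule} in some such way.

\end{document}
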